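# A SHORT PROOF OF THE POLYNOMIAL APPROXIMATION SCHEME FOR SCHEDULING ON UNIFORM PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Shmoys proved that, for every fixed $\varepsilon>0$, independent jobs can be scheduled on machines of different speeds in polynomial time with makespan at most $1+\varepsilon$ times the optimum. We give a short, self-contained proof of this theorem, with a running time that is within their bound. The algorithm searches a layered graph with a single kind of arc. It treats the machines from slowest to fastest and discards each remaining job as soon as it becomes small, after one test of total size. No record is kept of unused capacity or of discarded jobs, and so the rounding and rescaling of these quantities disappear from the proof.

**Key words.** scheduling, approximation algorithms, bin packing

## 1. Introduction

We are given $n$ jobs with processing requirements $p_1,\dots,p_n$ and $m$ machines with speeds $s_1,\dots,s_m$, all positive rationals. Each job must be assigned to one machine, and job $j$ occupies machine $i$ for $p_j/s_i$ units of time. We seek an assignment that minimizes the *makespan*, the time at which the last machine finishes. This problem, known as $Q\|C_{\max}$, is strongly *NP*-hard.

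A *polynomial approximation scheme* provides, for each fixed $\varepsilon>0$, a polynomial-time algorithm whose makespan is at most $1+\varepsilon$ times the optimum. Hochbaum and Shmoys found such a scheme first for identical machines [HS1] and then for arbitrary speeds [HS2]. The difficulty with arbitrary speeds is that a job may be large for one machine and negligible for another. In [HS2] this is handled by a layered graph whose nodes carry two vectors of job counts and three counters of unused capacity. The counters are rounded to different units, and a special update procedure converts them between ranges of speeds.

Epstein and Sgall [ES] simplified the scheme and extended it to other objectives. They work from the slowest machine upward, but their states still include a rounded total size of small jobs, which must be converted as the scale grows. The scheme of Jansen, Maack, and Mäcker [JMM], which allows setup times, also passes such totals from slow machines to fast ones. A separate line of work, begun by Jansen [J1], obtains running times of the form $f(1/\varepsilon)$ times a fixed polynomial. These schemes are much faster than ours, but they need more machinery: mixed integer programming in [J1] and [BBJMS], and a discrepancy-based dynamic program with a repair phase in [J2].

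In this paper we show that nothing has to be carried from one machine to the next except the jobs that remain. The resulting proof has one rule for arcs and three lemmas of a few lines each. It gives the main theorem of [HS2] in full, with no restriction on the speeds or the number of machines, and it relies on no outside result.

The closest earlier argument is in [HS2] itself. Section 4 of that paper gives a separate recursive algorithm with ratio $3/2$. It tests the total size, sets aside the small jobs, gives one job to the slowest machine, recurses, and finally inserts the small jobs greedily. We take this recursion from there, and our Lemmas 2 and 3 generalize its analysis. What we add is the observation that the recursion can afford to try *every* choice of large jobs for the slowest machine: once the job sizes are rounded, only polynomially many different subproblems ever arise (Lemma 1). We have not found this observation in the literature. The other ingredients are standard. The binary search and the counting of jobs by rounded size come from [HS1] and [HS2], geometric rounding is folklore, and the greedy insertion goes back to Graham [G].

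## 2. A framework for turning packings into schedules

We recall the dual approximation framework of [HS2] and include its proof. Regard the jobs as *pieces* and the machines as *bins*. The *load* of a bin is the total size of the pieces in it. A packing is *feasible* if no load exceeds the size of its bin, and *$\varepsilon$-relaxed* if no load exceeds $1+\varepsilon$ times the size of its bin. A schedule of makespan at most $T$ is thus a feasible packing into bins of sizes $Ts_1,\dots,Ts_m$.

An *$\varepsilon$-relaxed decision procedure* takes a list of pieces and a list of bins, and either produces an $\varepsilon$-relaxed packing or certifies that there is no feasible packing.

**THEOREM 1.** *Let $0<\varepsilon\le1$. A schedule of makespan at most $1+\varepsilon$ times the optimum can be found with $\lceil\log_2(3m/\varepsilon)\rceil$ calls to an $\varepsilon/2$-relaxed decision procedure.*

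*Proof.* Let OPT be the optimal makespan and let $U=\sum_jp_j/\max_is_i$, so that $\mathrm{OPT}\ge U/m$. We maintain numbers $a\le b$ with $a\le\mathrm{OPT}$, together with a schedule of makespan at most $(1+\varepsilon/2)b$. Start with $a=0$, $b=U$, and all jobs on a fastest machine.

In each round, call the procedure with bin sizes $Ts_i$, where $T=(a+b)/2$. If it returns a packing, keep that packing and set $b=T$. Otherwise set $a=T$. After the stated number of rounds, $b-a\le\varepsilon U/(3m)\le(\varepsilon/3)\mathrm{OPT}$. The makespan is then at most $(1+\varepsilon/2)(1+\varepsilon/3)\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

## 3. An $\varepsilon$-relaxed decision procedure that keeps no record of unused capacity

From now on $s_1\ge\dots\ge s_m$ denote the bin sizes. Fix a rational $\varepsilon$ with $0<\varepsilon\le1/2$, and put
$$\delta=\varepsilon/3,\qquad k=\lceil\log_{1+\delta}(1/\delta)\rceil .$$

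The idea is as follows. Suppose that some pieces remain to be packed in bins $1,\dots,i$, and that their total size is at most the total size of these bins. A piece of size at most $\delta s_i$ is small for every one of these bins. However the other pieces are eventually arranged, some bin will be underfull and can take it. We may therefore forget the small pieces, choose the contents of bin $i$ from among the others, and go on to bin $i-1$.

We first round the pieces. Number them so that $p_1\le\dots\le p_n$ and set $q_1=p_1$. For $j>1$, set $q_j=q_{j-1}$ if $p_j\le(1+\delta)q_{j-1}$, and $q_j=p_j$ otherwise. Then
$$q_j\le p_j\le(1+\delta)q_j, \tag{1}$$
and distinct rounded sizes differ by a factor greater than $1+\delta$. If $r$ distinct rounded sizes lie in an interval $(\delta s,s]$, then $(1+\delta)^{r-1}<1/\delta$. Hence *every interval $(\delta s,s]$ contains at most $k$ distinct rounded sizes.*

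Let $Q$ be the multiset $\{q_1,\dots,q_n\}$. Pieces of equal rounded size are not distinguished, and all inclusions and differences below refer to multisets. For $R\subseteq Q$, let $v(R)$ be the total size of $R$, and let $L_i(R)$ consist of the pieces of $R$ that are larger than $\delta s_i$.

We now define the graph. Layer $i$, for $0\le i\le m$, consists of the nodes $(i,R)$ with $R\subseteq Q$. Such a node stands for the task of packing $R$ in bins $1,\dots,i$. The *initial* node is $(m,Q)$ and the *success* node is $(0,\emptyset)$. For $i\ge1$ there is an arc
$$(i,R)\longrightarrow(i-1,\;L_i(R)-C)$$
whenever

- (a) $v(R)\le s_1+\dots+s_i$, and
- (b) $C\subseteq L_i(R)$ and $v(C)\le s_i$.

Call a node *reachable* if there is a path to it from the initial node. Only reachable nodes will be generated.

**LEMMA 1.** *Each layer has at most $(n+1)^k$ reachable nodes, and at most $(k+1)^{1/\delta}$ arcs leave any node.*

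*Proof.* Layer $m$ has one reachable node. Let $(i-1,R)$ be reachable, where $1\le i\le m$. A path to it uses arcs out of layers $h=m,\dots,i$, and each of these removes only pieces of size at most $s_h\le s_i$. So $R$ contains *every* piece of $Q$ larger than $s_i$. Because of the last arc, $R$ contains *no* piece of size at most $\delta s_i$. Thus $R$ is determined by the multiplicities of the at most $k$ sizes in $(\delta s_i,s_i]$, and each multiplicity lies between $0$ and $n$.

An arc out of a node in layer $i$ is determined by $C$. By (b), $C$ has fewer than $1/\delta$ pieces, each of one of these same sizes. It can therefore be described by filling each of $\lfloor1/\delta\rfloor$ slots with one of at most $k$ sizes or with a blank. ∎

**LEMMA 2.** *If $R\subseteq Q$ has a feasible packing in bins $1,\dots,i$, then there is a path from $(i,R)$ to the success node.*

*Proof.* We use induction on $i$. If $i=0$, then $R$ is empty. Otherwise take a feasible packing, and let $C$ consist of the pieces of $L_i(R)$ that it puts in bin $i$. Feasibility gives (a) and (b), so there is an arc to $(i-1,L_i(R)-C)$. The pieces of $L_i(R)-C$ are feasibly packed in bins $1,\dots,i-1$, and induction supplies the rest of the path. ∎

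**LEMMA 3.** *If there is a path from $(i,R)$ to the success node, then $R$ has a $\delta$-relaxed packing in bins $1,\dots,i$.*

*Proof.* We use induction on $i$. If $i=0$, then $R$ is empty. Otherwise let the first arc lead to $(i-1,L_i(R)-C)$. By induction, $L_i(R)-C$ has a $\delta$-relaxed packing in bins $1,\dots,i-1$. Put $C$ in bin $i$, where it fits by (b).

The other pieces of $R$ have size at most $\delta s_i$, and we add them one at a time. As long as one is unpacked, the total load is less than $v(R)$, so by (a) some bin $h\le i$ has load less than $s_h$. Put the piece there. The new load of that bin is less than $s_h+\delta s_i\le(1+\delta)s_h$. ∎

The procedure, which we call *sweep*, rounds the pieces and generates the reachable nodes layer by layer. If it reaches the success node, it packs $Q$ as in the proof of Lemma 3 and restores the original sizes. Otherwise it reports that there is no feasible packing.

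**THEOREM 2.** *For every fixed rational $\varepsilon$ with $0<\varepsilon\le1/2$, sweep is an $\varepsilon$-relaxed decision procedure. Given the bin sizes in sorted order, it takes $O(m\,n^{k+1})$ elementary steps (arithmetic operations, comparisons, and table accesses), where the implied constant depends only on $\varepsilon$. Moreover, $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ and $k+1<9/\varepsilon^2+2$.*

*Proof.* If the original pieces have a feasible packing, then by (1) so does $Q$, and by Lemma 2 the success node is reachable. A list of the reachable nodes that lacks the success node therefore certifies infeasibility. If the success node is reached, then Lemma 3 and (1) give a packing of the original pieces in which bin $i$ has load at most $(1+\delta)^2s_i\le(1+\varepsilon)s_i$.

Store each layer in a table indexed by the multiplicities of Lemma 1, and keep one incoming arc for each node found. By that lemma, $O(mn^k)$ arcs are examined, each in $O(n)$ steps. Sorting and rounding the pieces takes $O(n\log n)$ steps, and turning a path into a packing takes $O(mn)$.

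The first bound on $k$ follows from $\ln(1+\delta)\ge\delta/2$. For the second, Bernoulli's inequality gives $(1+\delta)^{1/\delta^2}>1/\delta$, so $k<1/\delta^2+1=9/\varepsilon^2+1$. ∎

In particular, the running time is within the bound $O(m\,n^{10/\varepsilon^2+3})$ of [HS2, Theorem 2]. Every size that *sweep* computes is a sum of input sizes, possibly multiplied by $\delta$ or $1+\delta$, so its bit complexity is polynomial as well. Combining Theorems 1 and 2, we obtain the scheme.

**COROLLARY 1.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm for $Q\|C_{\max}$ whose makespan is at most $1+\varepsilon$ times the optimum.*

## 4. Conclusions

The proof rests on the order in which the work is done. The search runs from the smallest bin to the largest, so a piece that has become small stays small. The packing is built in the opposite order, so a discarded piece returns only after all the pieces that outlasted it are in place. Test (a), made at the moment of discarding, guarantees room for it whatever the search does afterwards. This is why no counter of unused capacity is needed.

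The exponent of $n$ in our running time grows with $1/\varepsilon$, so we do not recover the stronger bounds of [J1], [BBJMS], and [J2]. It would be interesting to know whether those bounds have a comparably short proof.
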